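# Compositional Deep AUC Maximization Provably Learns Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional deep AUC maximization evaluates the AUC loss after one gradient step on the cross-entropy loss. It is used, on one machine and in federated learning, because it appears to learn better features than either loss alone. Its existing guarantees, however, only concern stationary points. We prove that it does learn features, and we locate the inner step size $\rho$ at which this begins. Consider a wide smooth encoder with nearly orthogonal initial features and a linear head, and let $L$ be the initial curvature of the cross-entropy loss. If $\rho<1/L$, the features stay frozen for a time exponential in a power of the width. The same holds for cross-entropy training, AUC training, and any schedule of the two. If $\rho>1/L$, the encoder instead performs approximate gradient ascent on the alignment between features and labels. For a diagonal network on sparse imbalanced data in dimension $d$, this gives an exponential separation. Above the threshold, $O(\log^3 d)$ positive samples suffice for nearly Bayes-optimal test AUC. From the same initialization, all the other methods remain at AUC $1/2+o(1)$ with $d^{\Omega(1)}$ samples.

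## 1 Introduction

Maximizing the area under the ROC curve (AUC) is a standard way to train classifiers on imbalanced data. For deep networks, optimizing an AUC loss from scratch often produces poor features. Yuan et al. [21] proposed a remedy: take one gradient step on the cross-entropy loss, evaluate the AUC loss at the result, and optimize through both. Zhang et al. [22] brought this model to federated learning, where the inner and outer functions are both spread over devices. They reported large gains over cross-entropy and AUC baselines.

The composition is costly, since devices must exchange the inner function and compute Hessian-vector products. The only reason to pay this cost is better features. Yet the available theorems [8, 21, 22] bound the norm of a gradient, and plain AUC training has guarantees of the same kind. The survey [18] lists the understanding of feature learning in deep AUC maximization among its open issues. This leads to our question: **Can the compositional model learn features that neither of its two losses learns, and if so, when?**

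There are reasons to expect a negative answer. For a small inner step, the composition is only a change of variables in the AUC loss. Wide networks also tend to fit the training set before their features move [4, 10], even when trained through small inner steps [16].

We show that this behavior ends at a sharp threshold. Once the inner step exceeds $1/L$, the margin of a sample after the step is no longer monotone in its margin before the step. The head drives every margin to a local maximum of this map and cannot improve it further. The AUC residual therefore stays bounded away from zero, and it keeps pushing the encoder toward more discriminative features.

Our contributions are as follows.

- We prove that the features stay frozen under direct training on the two losses, including local SGD with momentum. They also stay frozen under compositional training if $\rho<1/L$ or if the Hessian term is dropped (Theorem 1).
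- For $\rho>1/L$, we identify the criterion that the encoder maximizes. For balanced data or centered features, it is the squared distance between the class means (Theorem 2). Neither theorem is tied to a particular architecture.
- We prove an exponential separation in sample complexity for test AUC, with a phase transition at $\rho=1/L$ (Theorem 3). It allows heavy imbalance and any partition of the data among devices.

## 2 Related Work

**Imbalanced Data Classification.** Ying et al. [19] wrote the square AUC loss as a minimax problem. Liu et al. [12] extended it to deep networks, and Guo et al. [9] to distributed training. The compositional model is due to [21] and its federated form to [22]. Chen et al. [3] relate the benefit of a cross-entropy warm-up to the gradient weight on badly misranked pairs. To our knowledge, no earlier result separates compositional training from its two constituent losses in test performance.

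**Training Through a Gradient Step.** The model is a single-task relative of MAML [7]. A Taylor expansion of such an objective contains the inner product of the inner and outer gradients [15], and our alignment criterion comes from this term. Theorem 1 shows that its presence alone does not make the features move. Wang et al. [16] proved that wide MAML with square loss and small inner steps is a kernel method. Collins et al. [5] proved that MAML learns linear representations by exploiting task diversity, which is absent here.

**Feature Learning.** The kernel regime was described in [4, 10], and diagonal networks are a standard model for studying how it ends [17]. Moroshko et al. [14] showed that, with an exponential loss, leaving it can require an extremely small training loss. Theorem 1(a) is in the same spirit. Known ways out include small initialization [17], label noise [11], weight decay [13], and a step that grows with the width [2]. The picture of a fast variable guiding a slow drift also appears in [11, 13]. Our mechanism is deterministic, has no regularizer, and works below the usual stability limit $2/L$. Kernel-target alignment was introduced in [6] and shown to arise from small initialization in [1].

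## 3 Preliminaries

### 3.1 Compositional Deep AUC Maximization

The samples $(a_i,b_i)$, $i\le n$, with $b_i\in\{\pm1\}$, are divided arbitrarily among $K$ devices. There are $n_+\ge1$ positives and $n_-\ge n_+$ negatives. Let $n_i$ be the size of the class of sample $i$, and let $\pi=n_+/n$.

The classifier is $h(w;a)=\sigma(\langle v,\Gamma(\theta;a)\rangle)$, where $w=(v,\theta)$ consists of a linear head and an encoder. The sigmoid $\sigma$ keeps scores in $[0,1]$, as in [12]. The head starts at $v_0=0$. Write $\Gamma_i(\theta)=b_i\Gamma(\theta;a_i)$, and call $m_i(w)=\langle v,\Gamma_i(\theta)\rangle$ the margin of sample $i$. The cross-entropy and square AUC losses are

$$
\mathcal L_{CE}=\frac1n\sum_i\log(1+e^{-m_i}),\qquad
\mathcal L_{AUC}=\frac1{n_+n_-}\sum_{b_i=1,\ b_j=-1}\big(\sigma(-m_i)+\sigma(-m_j)\big)^2 .
$$

The compositional objective is

$$
F(w)=\mathcal L_{AUC}(g(w)),\qquad g(w)=w-\rho\nabla\mathcal L_{CE}(w). \tag{1}
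$$

This is the federated objective of [22] on finite local datasets, with devices weighted by their sample sizes. Optimizing out the three auxiliary scalars of its minimax form leaves $\pi(1-\pi)(F-1)$.

### 3.2 Problem Setup

We normalize the initial features to have norm about one. If their norm is about $R$, we replace $w$ by $Rw$ and the encoder by $\Gamma(\theta/R)/R$. This preserves the classifier and multiplies all step sizes by $R^2$. Large width then corresponds to small $\varepsilon$ in the following assumption, which is in force throughout.

**Assumption 1.** Each $\Gamma_i$ is twice continuously differentiable, with $\|D\Gamma_i\|\le\varepsilon$ and $\|D^2\Gamma_i\|\le\varepsilon$ in operator norm.

For example, take the encoder $\tanh(Wa)\in\mathbb R^N$ with unit inputs and standard Gaussian initial weights. Here $R^2=N\,\mathbb E\tanh^2(Z)$ for $Z\sim\mathcal N(0,1)$. When $R\ge1$, we may take $\varepsilon=R^{-2}=O(1/N)$.

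**Definition 1.** Let $G_{ij}(\theta)=\langle\Gamma_i(\theta),\Gamma_j(\theta)\rangle$. We call $G$ *$\delta$-diagonal* if $|G_{ii}-1|\le\delta$ for all $i$ and $|G_{ij}|\le\delta/n$ for all $i\ne j$.

This is the regime in which the head can memorize any labeling of the training set. If $G(\theta_0)$ is $\delta$-diagonal, the top eigenvalue of $\nabla^2\mathcal L_{CE}(w_0)$ is $(1+O(\delta+n\varepsilon))/(4n)$. We therefore set

$$
L=\frac1{4n},\qquad \tau=\frac\rho n=4\rho L .
$$

**Notation:** Let $J_i=D\Gamma_i$ and $U(\theta)=\operatorname{span}\{\Gamma_i(\theta)\}$. For $z\in\mathbb R^n$, write $\Gamma_z=\sum_iz_i\Gamma_i$ and $J_z=\sum_iz_iJ_i$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on $\rho L$, and in Theorem 3 also on the signal strength $\mu$.

## 4 Methodology

We analyze gradient descent on (1). Each step of Algorithm 1 is a sum over devices, so the iterates do not depend on how the samples are divided.

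> **Algorithm 1: Federated compositional gradient descent.** For $t=0,1,\dots$:
>
> 1. Sum the local cross-entropy gradients and broadcast $\tilde w_t=g(w_t)$.
> 2. Sum the local scores at $\tilde w_t$ in each class and broadcast the two class means.
> 3. Sum the local contributions to $r_t=\nabla\mathcal L_{AUC}(\tilde w_t)$ and broadcast $r_t$.
> 4. Sum the local Hessian-vector products and set $w_{t+1}=w_t-\eta\big(r_t-\rho\nabla^2\mathcal L_{CE}(w_t)r_t\big)$.

The *first-order variant* uses $w_{t+1}=w_t-\eta r_t$ instead. We compare both with a broad class of methods that use the losses without composing them.

**Definition 2.** Let $H\ge1$. A sequence $(w_t)$ is *$H$-direct* if

$$
w_t=w_0+\sum_{s<t}\alpha_{ts}\sum_iy_{si}\nabla m_i(w_s),\qquad 0\le y_{si}\le H\sigma(-m_i(w_s)),
$$

where $0\le\alpha_{ts}\le1$, and $\alpha_{ts}\ge1/H$ whenever $t-s\ge H$. The coefficients may be random and may depend on the data in any way.

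With $\alpha_{ts}=1$, this covers minibatch SGD with steps at most $H/4$ on any time-varying convex combination of the two losses. In particular, it covers cross-entropy pretraining followed by AUC fine-tuning.

It also covers local SGD with momentum [20] on such losses, with step $\eta$, momentum $\beta$ and communication period $p$. To see this, list all local iterates in time order and absorb the factor $\eta/(1-\beta)$ into $y_{si}$. After the next synchronization, a gradient computed $l$ steps earlier has coefficient $(1-\beta^l)/K$ on every device. Hence $H=\max\{K(p+1),\,K/(1-\beta),\,4\eta/(1-\beta)\}$ suffices.

## 5 Theoretical Analysis

We begin with the methods that do not learn features. All proofs are in Appendix A.

**Theorem 1.** *Let $T\ge3$, and consider one of the following:*

*(a) an $H$-direct sequence;*

*(b) Algorithm 1 with $0<\rho L<1$ and $\eta\le1$;*

*(c) the first-order variant with any $\rho>0$ and $\eta\le1$.*

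*Set $H=1$ in (b) and (c). There is $c>0$ with the following property. If $G(\theta_0)$ is $(c/H)$-diagonal and $nH^2\log T\le c\,\varepsilon^{-1/3}$, then for every $t\le T$ the point $(v,\theta)=w_t$ satisfies*

$$
\|\theta-\theta_0\|\le1,\qquad \max_i\|\Gamma_i(\theta)-\Gamma_i(\theta_0)\|\le\varepsilon,\qquad \operatorname{dist}(v,U(\theta_0))\le\sqrt\varepsilon\,\|v\|. \tag{2}
$$

*In (b) and (c), the point $g(w_t)$ also satisfies (2).*

To describe the other side of the threshold, we introduce two auxiliary functions:

$$
\Psi(m)=m+\tau\sigma(-m),\qquad \mathcal A(\theta)=\sum_{i,j}\frac{G_{ij}(\theta)}{n_i\,n}.
$$

The map $\Psi$ is the effect of the inner step on one margin when the features are fixed and orthonormal. It is increasing if $\rho L<1$. If $\rho L>1$, it has a local maximum at the negative solution $m_*$ of $\tau\sigma'(m)=1$. In that case we set

$$
q_*=\sigma(-m_*),\qquad e_*=4\sigma(-\Psi(m_*))\,\sigma'(\Psi(m_*)),\qquad \gamma=\tau q_*e_* .
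$$

The function $\mathcal A$ is a class-weighted, unnormalized kernel-target alignment. Let $\Delta$ be the mean feature of the positives minus that of the negatives, and let $\bar\Gamma$ be the overall mean feature. Then

$$
\mathcal A=2\pi(1-\pi)\|\Delta\|^2+(2\pi-1)\langle\Delta,\bar\Gamma\rangle .
$$

The second term vanishes for balanced data and for centered features.

Call iteration $t$ *regular* if $G(\theta_t)$ is $\delta$-diagonal and $\operatorname{dist}(v_t,U(\theta_t))\le\sqrt n$.

**Theorem 2.** *Let $\rho L>1$. There are $c,C>0$ such that Algorithm 1 satisfies the following whenever $\delta,\eta\le c$ and $\varepsilon\le c\delta/n^3$. Put $t_0=\lceil C\eta^{-1}n\log(1/\delta)\rceil$.*

*(i) If iterations $0,\dots,t$ are regular and $t\ge t_0$, then $|m_i(w_t)-m_*|\le C\delta$ for all $i$, and*

$$
\theta_{t+1}=\theta_t+\gamma\eta n\big(\nabla\mathcal A(\theta_t)+\xi_t\big),\qquad \|\xi_t\|\le \frac{C\delta\varepsilon}{\sqrt{n_+}}, \tag{3}
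$$

$$
\mathcal A(\theta_{t+1})\ge\mathcal A(\theta_t)+\frac{\gamma\eta n}2\big(\|\nabla\mathcal A(\theta_t)\|^2-\|\xi_t\|^2\big). \tag{4}
$$

*(ii) If $G(\theta_0)$ is $(\delta/2)$-diagonal, every iteration $t\le c\delta/(\eta\varepsilon^2n^3)$ is regular.*

The gain in (4) scales as $\varepsilon^2$, and it accumulates over a time of order $\varepsilon^{-2}$. The effect can therefore persist at infinite width.

**Corollary 1.** *Take the two-layer tanh network of Section 3.2 on a fixed set of orthonormal inputs. Fix $\rho L$, $H$ and a sufficiently small $\eta$. With probability tending to one as $N\to\infty$, the methods of Theorem 1 change $\mathcal A$ by $O(1/N)$ during $\exp(N^{1/4})$ iterations. In contrast, Algorithm 1 with $\rho L>1$ increases $\mathcal A$ by a positive amount independent of $N$ within $O(N^2/\eta)$ iterations.*

We next show that this difference decides whether the network generalizes. Let $S\subset\{1,\dots,d\}$ be an unknown nonempty set. Given the label $b$, the coordinates of $a\in\{\pm1\}^d$ are independent with $\mathbb E[a_j\mid b]=b\mu_j$. Here $|\mu_j|=\mu$ on $S$ and $\mu_j=0$ elsewhere. The training inputs are independent given their labels. Let $\mathrm{AUC}(w)$ be the population AUC, with ties counted as one half, and let $\mathrm{AUC}^*$ be its maximum over all scoring functions.

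The network has logit $\sum_ju_jz_ja_j$ and starts from $u=\mathbf 1$, $z=0$. In normalized coordinates,

$$
\theta=\sqrt d\,u,\qquad v=\sqrt d\,z,\qquad \Gamma(\theta;a)=\theta\odot a/d,\qquad \varepsilon=1/d .
$$

**Theorem 3.** *Fix $\mu\in(0,1)$, $\zeta>0$ and the value of $\rho L$. There are $C_0$ and $d_0$, depending only on these, such that for $d\ge d_0$ and $n,|S|\le d^{1/16}$, the following hold with probability at least $1-1/d$.*

*(i) For every method of Theorem 1 with $H\le d^{1/12}$, and every $t\le\exp(d^{1/10})$,*

$$
|\mathrm{AUC}(w_t)-\tfrac12|\le d^{-2/5}.
$$

*In cases (b) and (c), the same holds for $g(w_t)$.*

*(ii) If $\rho L>1$ and $n_+\ge C_0\log^3d$, then Algorithm 1 with any $\eta\le c$ satisfies*

$$
\min\{\mathrm{AUC}(w_T),\mathrm{AUC}(g(w_T))\}\ge\mathrm{AUC}^*-\zeta\qquad\text{at}\qquad T=\Big\lceil\frac{3d^2\log d}{32\gamma\eta\mu^2n}\Big\rceil .
$$

**Remark 1.** Both parts use the same network, initialization and data. The sample requirement in (ii) concerns the pooled positives, so the average number needed per device falls as $1/K$. Devices may hold no positives at all. Case (c) shows that the Hessian term, which the algorithm of [22] retains, is necessary for this effect.

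**Remark 2.** The mechanism has an observable signature. After the initial phase, every training margin of $w_t$ is negative, while every training margin of $g(w_t)$ is positive. Thus $w_T$ has training AUC $0$ and nearly optimal test AUC.

**Challenges.** A comparison with the linearized network cannot prove Theorem 3(ii), because the informative encoder weights grow by a factor of order $d^{3/8}$. Every margin must stay near $m_*$ throughout this growth, even though the two classes move at very different speeds. This requires entrywise control of a Gram matrix whose weights depend on the training data. Bounding each weight separately is too weak for this purpose. We instead show that the logarithms of all weights are approximately values of a single quadratic form, which we control through fourth moments.

## 6 Conclusion

We proved that compositional deep AUC maximization learns discriminative features in a regime where its two constituent losses do not. The change occurs at the inner step size $1/L$, and it can take the test AUC from chance to nearly optimal.

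The results assume sigmoid scores and nearly orthogonal initial features, and the separation in test AUC is proved for diagonal networks. The positive results use exact gradients, so they do not cover the stochastic local updates of [22]. Theorem 1 does not cover weight decay, normalized steps, or auxiliary variables that lag behind their optimal values. We ran no experiments. Whether this mechanism causes the gains reported in [21, 22] remains open, and Remark 2 suggests a way to test it.

## Appendix A: Proof

At a point $w$, write $\tilde w=(\tilde v,\tilde\theta)=g(w)$, $m_i=m_i(w)$ and $\tilde m_i=m_i(\tilde w)$. Define the cross-entropy and AUC residuals

$$
q_i=\sigma(-m_i),\qquad e_i=\frac2{n_i}\Big(\sigma(-\tilde m_i)+\operatorname*{mean}_{j:\,b_j\ne b_i}\sigma(-\tilde m_j)\Big)\sigma'(\tilde m_i).
$$

Then $\tilde w=w+\tau\sum_iq_i\nabla m_i(w)$ and $-\nabla\mathcal L_{AUC}(\tilde w)=\sum_ie_i\nabla m_i(\tilde w)$. Moreover,

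$$
\frac{2\sigma(-\tilde m_i)\sigma'(\tilde m_i)}{n_i}\le e_i\le\frac{\min\{1,\,4\exp(-\tilde m_i)\}}{n_i},\qquad \|e\|_1\le2. \tag{5}
$$

If $G$ is $\delta$-diagonal with $\delta\le1/4$, then for all $z\in\mathbb R^n$,

$$
\tfrac12\|z\|^2\le\|\Gamma_z\|^2\le2\|z\|^2,\qquad |(Gz)_i-z_i|\le\delta\big(|z_i|+\|z\|_1/n\big). \tag{6}
$$

We prove four lemmas and then the theorems.

**Lemma 1.** *Let $G(\theta)$ be $\delta$-diagonal with $\delta\le1/4$. Let $V\ge\max\{n,\|v\|\}$, $\varepsilon V^3\le1$ and $\eta\le1$. Put*

$$
\lambda_i=e_i-\tau\sigma'(m_i)(Ge)_i,\qquad E=\varepsilon^2V^3\|e\|_1,\qquad \hat e_i=e_i+\|e\|_1/n .
$$

*Then $\|\tilde\theta-\theta\|\le C\varepsilon V^2$, and*

$$
\tilde m_i=\Psi(m_i)+O(\delta+\varepsilon^2V^3),\qquad \lambda_i=\Psi'(m_i)e_i+O(\delta\hat e_i), \tag{7}
$$

$$
-\nabla_vF=\Gamma_\lambda+O(E),\qquad \|\nabla_vF\|\le C\|e\|_1,\qquad \|\nabla_\theta F\|\le C\varepsilon V\|e\|_1, \tag{8}
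$$

$$
m_i(w-\eta\nabla F)=m_i+\eta\Psi'(m_i)e_i+O(\eta\delta\hat e_i+\eta E), \tag{9}
$$

$$
-\nabla_\theta F=J_\lambda^\top v+\tau\big(J_e^\top\Gamma_q+J_q^\top\Gamma_e\big)+O(E). \tag{10}
$$

*For the first-order variant, (8) and (9) hold with $\nabla F$, $\lambda$ and $\Psi'$ replaced by $\nabla\mathcal L_{AUC}(\tilde w)$, $e$ and $1$.*

*Proof.* We have $\nabla m_i=(\Gamma_i,J_i^\top v)$, so $\tilde v=v+\tau\Gamma_q$ and $\tilde\theta=\theta+\tau J_q^\top v$. Hence $\|\tilde v\|\le CV$ and $\|\tilde\theta-\theta\|\le C\varepsilon V^2$. By Assumption 1, replacing $\theta$ by $\tilde\theta$ changes $\Gamma_i$ and $J_i$ by $O(\varepsilon^2V^2)$. Thus $\tilde m_i=m_i+\tau(Gq)_i+O(\varepsilon^2V^3)$. Since $\Psi'=1-\tau\sigma'$, both parts of (7) follow from (6). In particular, $\|\lambda\|_1\le C\|e\|_1$.

Let $p=(p_v,p_\theta)=\sum_ie_i\nabla m_i(\tilde w)$. The chain rule gives the exact identity

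$$
-\nabla F=p+\tau\sum_iq_i\nabla^2m_i(w)\,p-\sum_if_i\nabla m_i(w),\qquad f_i=\tau\sigma'(m_i)\langle\nabla m_i(w),p\rangle, \tag{11}
$$

where $\nabla^2m_i\,p=\big(J_ip_\theta,\ J_i^\top p_v+(DJ_i[p_\theta])^\top v\big)$. The preceding estimates yield

$$
p_v=\Gamma_e+O(E/V),\qquad p_\theta=J_e^\top(v+\tau\Gamma_q)+O(E),\qquad \|p_\theta\|\le C\varepsilon V\|e\|_1 .
$$

It follows that

$$
e_i-f_i=\lambda_i+O(E/V). \tag{12}
$$

The terms $J_qp_\theta$ and $\sum_iq_i(DJ_i[p_\theta])^\top v$ are $O(E)$. Substituting into (11) and using $n\le V$ proves (10) and the first part of (8). The norm bounds follow because $E\le\varepsilon\|e\|_1$.

One step changes $\Gamma_i$ by $O(\eta\varepsilon^2V\|e\|_1)$. The new margin is therefore $m_i+\eta(G\lambda)_i+O(\eta E)$, and (6) and (7) give (9). The first-order variant moves along $p$, so the same argument applies to it. ∎

**Lemma 2.** *Assume the hypotheses of Theorem 2, and let iterations $0,\dots,t$ be regular. Then at $w_t$ we have $m_i\in[m_*-1,0]$, $\|v_t\|\le C\sqrt n$ and $|e_i-f_i|\le C/n_i$. Lemma 1 applies with $V=Cn$ and $E\le2\varepsilon\delta$. If also $t\ge t_0$, then*

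$$
m_i=m_*+O(\delta),\qquad q_i=q_*+O(\delta),\qquad e_i=\frac{e_*+O(\delta)}{n_i},\qquad \lambda_i=O\Big(\frac\delta{n_i}\Big). \tag{13}
$$

*Proof.* Let $I=[m_*-1,0]$. The margins start at $0\in I$. Suppose that they lie in $I$ at a regular iteration. Then

$$
\|v\|^2=m^\top G^{-1}m+\operatorname{dist}(v,U(\theta))^2\le Cn .
$$

So we may take $V=Cn$, and $\varepsilon V^3\le\delta$ when $c$ is small. This gives $E\le2\varepsilon\delta\le\delta/n$. By (7), $\tilde m_i$ is bounded, so (5) gives $1/(Cn_i)\le e_i\le1/n_i$. The bound on $e_i-f_i$ follows from (7) and (12).

The function $\Psi'$ is strictly decreasing on $I$, vanishes at $m_*$, and has $\Psi''(m_*)<0$. Hence $\Psi'(m)=-k(m)(m-m_*)$ for a continuous positive function $k$ on $I$. Put $\alpha=\eta e_ik(m_i)$, which lies in $[\eta/(Cn_i),1]$ for small $\eta$. The error in (9) is $O(\eta\delta/n_i)=O(\alpha\delta)$. The new margin $m_i^+$ therefore satisfies

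$$
m_i^+-m_*=(1-\alpha)(m_i-m_*)+\alpha\cdot O(\delta).
$$

For small $\delta$, this convex combination keeps $m_i^+$ in $I$, which closes the induction. It also gives

$$
|m_i(w_t)-m_*|\le|m_*|\exp\big(-\eta t/(Cn)\big)+C\delta .
$$

This is the first claim of (13). The others follow from (7), the definition of $e_i$, and $\Psi'(m_*)=0$. ∎

The next two lemmas concern the model of Theorem 3. Flipping the signs of $a_j$ and $z_j$ together is a symmetry of the problem, so we may assume $\mu_j=\mu$ on $S$. Let $X$ be the $n\times d$ matrix with rows $b_ia_i$ and columns $x^j$. For a function $\varphi$ on $\{\pm1\}^n$, write

$$
\langle\varphi\rangle=\frac1d\sum_{j\notin S}\varphi(x^j),
$$

and let $\mathbb E\varphi$ be its mean under uniform signs. Set $\delta=\delta_1/\log d$, where $\delta_1$ is a small constant. We choose $\delta_1$ first, then $C_0$, then $d_0$. The constants $C$ do not depend on these choices.

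**Lemma 3.** *With probability at least $1-1/d$, both of the following hold.*

*(i) Every polynomial $\varphi$ of degree at most four satisfies $|\langle\varphi\rangle-\mathbb E\varphi|\le d^{-2/5}|\varphi|_1$, where $|\varphi|_1$ is the sum of the absolute values of its coefficients.*

*(ii) If $n_+\ge C_0\log^3d$, the mean of each column $x^j$ over each class is within $\delta$ of $\mu_j$.*

*Proof.* For (i), it suffices to treat multilinear monomials. The constant monomial has error $|S|/d$. Each of the at most $n^4$ other monomials takes independent uniform sign values on the columns outside $S$. Hoeffding's inequality bounds the failure probability by $2n^4\exp(-d^{1/5}/2)$. For (ii), it gives the bound $4d\exp(-n_+\delta^2/2)$. Both bounds are at most $1/(2d)$ when $C_0\ge6/\delta_1^2$ and $d$ is large. ∎

In particular, $G(\theta_0)$ has unit diagonal, and its other entries have absolute value at most $2d^{-2/5}$.

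**Lemma 4.** *Assume the hypotheses of Theorem 3(ii) and the event of Lemma 3. Then all iterations $t\le T$ are regular. Moreover, there is $\bar\beta>0$ such that, at both $w_T$ and $g(w_T)$, the predictor $\beta=u\odot z$ satisfies*

$$
|\beta_j/\bar\beta-1|\le C\delta_1\quad(j\in S),\qquad \sum_{j\notin S}\beta_j^2\le Cd^{-1/2}\bar\beta^2. \tag{14}
$$

*Proof.* For large $d$, we have $\varepsilon\le c\delta/n^3$ and iteration $0$ is regular. Suppose that iterations $0,\dots,t-1$ are regular, with $t\le T$. Lemma 2 applies to each of them. We will repeatedly use

$$
\eta t/d^2\le C(\log d)/n. \tag{15}
$$

*Step 1: multiplicative dynamics.* Let $\kappa=\tau X^\top q/d$. The inner step multiplies $u_j\pm z_j$ by $1\pm\kappa_j$. By (11), a full iteration multiplies it by

$$
1\pm\frac\eta d\Big((1\pm\kappa_j)^2(X^\top e)_j-(X^\top f)_j\Big)=1+A_j\pm B_j,
$$

where

$$
A_j=\frac{2\eta}d\kappa_j(X^\top e)_j,\qquad B_j=\frac\eta d\big(X^\top(e-f)\big)_j+\frac12\kappa_jA_j .
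$$

We have $|\kappa_j|\le\tau n/d$, $|A_j|\le C\eta n/d^2$ and $|B_j|\le C\eta/d$. All factors are positive, so at time $t$ we may write $u_j\pm z_j=\exp(\ell_j\pm\omega_j)$. Equivalently,

$$
u_j^2=\exp(2\ell_j)+z_j^2,\qquad z_j=u_j\tanh\omega_j,\qquad \beta_j=\tfrac12\exp(2\ell_j)\sinh2\omega_j. \tag{16}
$$

Now $\log(1+A_j\pm B_j)=A_j\pm B_j-B_j^2/2+O(\eta n/d^3)$. Summing over the iterations $s<t$ and using (15), we get

$$
\ell_j=Q(x^j)+O\Big(\frac{\log d}d\Big),\qquad \omega_j=\frac{(X^\top\Lambda)_j}d+\psi_j+O\Big(\frac{\log d}d\Big). \tag{17}
$$

Here $\Lambda=\eta\sum_s(e^s-f^s)$ and $\psi_j=\frac12\sum_s\kappa^s_jA^s_j$, with the superscript $s$ indexing the iteration. The quadratic form is $Q(x)=x^\top Mx$, where

$$
M=\sum_{s<t}\Big(\frac{2\eta\tau}{d^2}\,e^s(q^s)^\top-\frac{\eta^2}{2d^2}(e^s-f^s)(e^s-f^s)^\top\Big).
$$

By Lemma 2 and (15),

$$
|M_{ik}|\le\frac{C\log d}{n\,n_i},\qquad |\psi_j|\le\frac{Cn\log d}d. \tag{18}
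$$

*Step 2: individual coordinates.* Put $\bar\kappa=\tau q_*\mu n/d$ and $\bar A=4\gamma\eta\mu^2n/d^2$. For $s\ge t_0$, (13) and Lemma 3(ii) give

$$
(X^\top q^s)_j=n\big(q_*\mu_j+O(\delta)\big),\qquad (X^\top e^s)_j=2e_*\mu_j+O(\delta).
$$

So $\kappa^s_j=\bar\kappa(1+O(\delta))$ and $A^s_j=\bar A(1+O(\delta))$ on $S$, while $A^s_j=O(\delta^2\bar A)$ outside $S$.

The terms $A^s_j$ with $s<t_0$ sum to $O(n^2d^{-2}\log(1/\delta))$, and $\bar At_0$ obeys the same bound. The terms $(B^s_j)^2$ sum to $O((\log d)/n)$. Since $\bar AT=\frac38\log d+o(1)$, we obtain

$$
\ell_j=\bar At+O(\delta_1)\quad(j\in S),\qquad \ell_j=O(\delta_1)\quad(j\notin S). \tag{19}
$$

Lemma 2 at time $t-1$ and (8) give $\|v_t\|\le C\sqrt n$, so $\|z\|^2\le Cn/d$. By (16) and (19), $u_j^2\le Cd^{3/4}$ on $S$ and $u_j^2\le C$ outside $S$. They also give $\omega_j^2\le Cn/d$ for all $j$.

*Step 3: the Gram matrix.* We have $G_{ik}=d^{-1}\sum_ju_j^2X_{ij}X_{kj}$. The coordinates in $S$ contribute at most $Cd^{-3/16}$. Outside $S$, (16), (17) and (19) give

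$$
u_j^2=1+2Q(x^j)+O\big(Q(x^j)^2+n/d\big).
$$

By (18), $|Q|_1\le C\log d$. Lemma 3(i) therefore yields

$$
|G_{ik}-\mathbb 1_{i=k}|\le2\,|\mathbb E[Q\,x_ix_k]|+C\,\mathbb EQ^2+Cd^{-3/16}.
$$

For $i\ne k$, we have $\mathbb E[Qx_ix_k]=M_{ik}+M_{ki}=O((\log d)/(nn_+))$. For $i=k$, this mean equals $\operatorname{tr}M=O((\log d)/n)$. Also,

$$
\mathbb EQ^2\le(\operatorname{tr}M)^2+2\|M\|_F^2\le\frac{C\log^2d}{nn_+}.
$$

Since $n_+\ge C_0\log^3d$ and $n\le d^{1/16}$, the matrix $G(\theta_t)$ is $\delta$-diagonal once $C_0$ and $d$ are large.

*Step 4: the head.* By (16), $\|v-\theta\odot\omega\|\le C\|v\|\max_j\omega_j^2\le1$. Also $\|\theta\|^2=d^2G_{11}\le2d^2$ and $\Gamma_\Lambda(\theta)=\theta\odot X^\top\Lambda/d$. Hence (17) gives

$$
\|v_t-\Gamma_\Lambda(\theta_t)\|\le\|\theta\odot\psi\|+C\log d .
$$

By (18), the part of $\theta\odot\psi$ on $S$ has norm at most $C\sqrt{|S|}\,d^{7/8}\,n(\log d)/d=o(1)$. For the remaining part, Lemma 3(i) gives, at every iteration,

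$$
\big\langle(q^\top x)^2(e^\top x)^2\big\rangle\le3\|q\|^2\|e\|^2+4n^2d^{-2/5}\le Cn/n_+ .
$$

Therefore $\big(d^{-1}\sum_{j\notin S}(A^s_j)^2\big)^{1/2}\le C\eta d^{-2}\sqrt{n/n_+}$. Outside $S$ we have $\theta_j^2\le Cd$ and $|\kappa^s_j|\le\tau n/d$. The triangle inequality over $s$ and (15) bound the norm of this part by

$$
Cd\cdot\frac nd\cdot\frac{\eta t}{d^2}\sqrt{\frac n{n_+}}\le C\log d\,\sqrt{\frac n{n_+}} .
$$

Since $n_+\ge C_0\log^3d$, we conclude that $\|v_t-\Gamma_\Lambda(\theta_t)\|\le\sqrt n$. So iteration $t$ is regular, which closes the induction.

*Step 5: the final predictor.* Take $t=T$. Step 4 gives $\|\Gamma_\Lambda\|\le C\sqrt n$, so $\|\Lambda\|_1\le Cn$ by (6). Then (17) gives $\omega_j=\psi_j+O(n/d)$, and hence $|\omega_j|\le Cn(\log d)/d$ for all $j$. On $S$, Step 2 gives

$$
\omega_j=\tfrac3{16}\bar\kappa\log d\,(1+o(1)),\qquad \ell_j=\tfrac38\log d+O(\delta_1).
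$$

Applying $g$ changes $\ell_j$ and $\omega_j$ by $O(n/d)$, so these estimates also hold at $g(w_T)$. Now (16) gives (14) with $\bar\beta=\frac3{16}\bar\kappa\,d^{3/4}\log d$. ∎

We can now prove the results of Section 5.

**Proof of Theorem 1.** In cases (b) and (c), let $y_{si}=\eta e_i$, evaluated at $w_s$. In all cases $0\le y_{si}\le H$. Define

$$
P_i(t)=\sum_{s<t}y_{si},\qquad P(t)=\max_iP_i(t),\qquad \bar P=C_1H^2\log T,\qquad V=C_2n\bar P,\qquad \delta=2c/H .
$$

We choose $C_1,C_2$ large and then $c$ small. The hypothesis gives $\varepsilon\le c^3$ and $\varepsilon V^3\le(C_1C_2c)^3$. We prove by induction that $P(t)\le\bar P$ for all $t\le T$.

Suppose $P(t)\le\bar P$. A second induction shows that for all $s\le t$,

$$
\|v_s\|\le V,\qquad \|\theta_s-\theta_0\|\le C\varepsilon V^2,\qquad G(\theta_s)\text{ is }\delta\text{-diagonal}. \tag{20}
$$

Indeed, by Definition 2 or (8), an earlier iteration $r$ contributes at most $C\|y_r\|_1$ to the head and $C\varepsilon V\|y_r\|_1$ to the encoder. Since $\sum_r\|y_r\|_1\le n\bar P$, the first two bounds follow. The entries of $G$ then move by at most $C\varepsilon^2V^2\le c/(Hn)$, which gives the third.

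We next bound the margins from below. In case (a), let $\Lambda_i=\sum_{s<t}\alpha_{ts}y_{si}$. Then $0\le\Lambda_i\le\bar P$ and $\Lambda_i\ge(P_i(t)-H^2)/H$. By (20),

$$
\|v_t-\Gamma_\Lambda(\theta_0)\|\le C\varepsilon^2V^2\|\Lambda\|_1. \tag{21}
$$

Hence (6) gives

$$
m_i(w_t)=(G(\theta_0)\Lambda)_i+O(\varepsilon^2V^3)\ge\frac{P_i(t)}{2H}-H-\delta\bar P-1 .
$$

In cases (b) and (c), put $k_0=1-\rho L$ and $k_0=1$, respectively. Note that $\Psi'\ge1-\rho L$. Summing (9) and using $n\varepsilon^2V^3\le\delta$ gives

$$
m_i(w_t)\ge k_0P_i(t)-C\delta P(t). \tag{22}
$$

In every case, $P_i(t)\ge\bar P/2$ therefore implies $m_i(w_t)\ge c_0\bar P/H$, with $c_0>0$ independent of $C_1$. By Definition 2, or by (5) and (7), this gives

$$
y_{ti}\le CH\exp(-m_i(w_t))\le H/T
$$

when $C_1$ is large. So $P_i$ exceeds $\bar P/2$ by at most $H$ when it first crosses that level, and it gains at most $H$ afterwards. Thus $P(t+1)\le\bar P/2+2H\le\bar P$ for $t<T$, which closes the induction.

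The first two claims of (2) follow from (20), Lemma 1 and Assumption 1. It remains to prove the third.

In case (a), (6) bounds the right side of (21) by $C\varepsilon^2V^3\|\Gamma_\Lambda(\theta_0)\|$. This is at most $\sqrt\varepsilon\|v_t\|$ for small $c$.

In cases (b) and (c), (8) and (20) give

$$
\operatorname{dist}(v_t,U(\theta_0))\le C\varepsilon nP(t),\qquad \operatorname{dist}(\tilde v_t,U(\theta_0))\le C\varepsilon V .
$$

Choose $i$ with $P_i(t)=P(t)$. By (22), $m_i(w_t)\ge k_0P(t)/2\ge0$, so $\|v_t\|\ge k_0P(t)/4$. Since $\Psi(m)\ge\min\{1,\tau\sigma(-1)\}$ for $m\ge0$, (7) also gives $\|\tilde v_t\|\ge1/C$. Both relative distances are thus at most $C\varepsilon V\le C\varepsilon^{2/3}\le\sqrt\varepsilon$. ∎

**Proof of Theorem 2.** (i) The claim about the margins is in Lemma 2. Let $\nu_i=1/n_i$. Then

$$
n\nabla\mathcal A=J_\nu^\top\Gamma_{\mathbf 1}+J_{\mathbf 1}^\top\Gamma_\nu .
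$$

In (10), replace $e$ by $e_*\nu$ and $q$ by $q_*\mathbf 1$. We use (13), (6) and $\|J_z\|\le\varepsilon\|z\|_1$. The replacement changes $J_e^\top\Gamma_q$ by $O(\delta\varepsilon\sqrt n)$ and $J_q^\top\Gamma_e$ by $O(\delta\varepsilon n/\sqrt{n_+})$. In addition, $J_\lambda^\top v=O(\delta\varepsilon\sqrt n)$ and $E\le2\varepsilon\delta$. Since $\sqrt n\le n/\sqrt{n_+}$, this proves (3).

On the segment from $\theta_t$ to $\theta_{t+1}$, we have $\|\nabla^2\mathcal A\|\le C\varepsilon\le1/(\gamma\eta n)$. Hence

$$
\mathcal A(\theta_{t+1})-\mathcal A(\theta_t)\ge\langle\nabla\mathcal A(\theta_t),\theta_{t+1}-\theta_t\rangle-\frac{\|\theta_{t+1}-\theta_t\|^2}{2\gamma\eta n}.
$$

Substituting (3) gives (4).

(ii) Suppose that iterations $0,\dots,t$ are regular. By (8), the next step changes each $\Gamma_i$, and each entry of $G$, by $O(\eta\varepsilon^2n)$. Write $v_t=\Gamma_\Lambda(\theta_t)+v^\perp$ with $\Lambda=G^{-1}m$. Then $\|\Lambda\|_1\le Cn$ and $\|v^\perp\|=\operatorname{dist}(v_t,U(\theta_t))$. By (8),

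$$
v_{t+1}=\Gamma_{\Lambda+\eta\lambda}(\theta_{t+1})+v^\perp+O(\eta\varepsilon^2n^3).
$$

Over $c\delta/(\eta\varepsilon^2n^3)$ iterations, the entries of $G$ therefore move by at most $\delta/(2n)$, and the distance stays below $1$. Induction completes the proof. ∎

**Proof of Corollary 1.** By the law of large numbers, $G(\theta_0)\to I$ in probability. Since $\varepsilon=R^{-2}=\Theta(1/N)$, the first claim follows from Theorem 1.

For the second claim, write $\mathcal A(\theta)=R^{-2}\sum_{r\le N}\varphi(\theta^{(r)}/R)$, where $\theta^{(r)}$ is the weight vector of neuron $r$ and

$$
\varphi(y)=\Big(\sum_i\frac{b_i}{n_i}\tanh\langle y,a_i\rangle\Big)\Big(\frac1n\sum_ib_i\tanh\langle y,a_i\rangle\Big).
$$

This function is nonconstant and has bounded first and second derivatives. So $\|\nabla^2\mathcal A\|\le C\varepsilon^2$, and $\|\nabla\mathcal A(\theta_0)\|/\varepsilon$ converges in probability to some $\chi>0$.

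During the window of Theorem 2(ii), (8) gives $\|\theta_t-\theta_0\|\le C\delta/\varepsilon$. Hence $\|\nabla\mathcal A(\theta_t)\|\ge(\chi-C\delta-o(1))\varepsilon$. Fix $\delta$ small relative to $\chi$. By (4), each iteration after $t_0$ gains at least $\gamma\eta n\chi^2\varepsilon^2/4$. The first $t_0$ iterations change $\mathcal A$ by $o(1)$. The total gain over the window is at least $c\delta\chi^2/n^2-o(1)$. ∎

**Proof of Theorem 3.** We work on the event of Lemma 3. Let $a^+$ and $a^-$ be independent test inputs from the two classes. The AUC of a predictor $\beta$ is determined by the sign of $\langle\beta,a^+-a^-\rangle$.

(i) For large $d$, we have $2d^{-2/5}\le c/(Hn)$ and $nH^2d^{1/10}\le cd^{1/3}$, so Theorem 1 applies. Take any point that satisfies (2), and let $\Gamma_\Lambda(\theta_0)$ be the projection of $v$ onto $U(\theta_0)$. By (6), $\|\Lambda\|_1\le\sqrt{2n}\|v\|$. Hence

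$$
|v_j|\le\frac{\|\Lambda\|_1+\|v\|}{\sqrt d}\le C\sqrt{\frac nd}\,\|v\| .
$$

Since $\beta_j=v_j\theta_j/d$ and $|\theta_j-\sqrt d|\le1$, we get $\|\beta\|_\infty\le Cd^{-15/32}\|\beta\|$.

If $\beta=0$, the AUC is $1/2$. Otherwise, $\langle\beta,a^+-a^-\rangle$ is a sum of independent terms. Its variance is at least $2(1-\mu^2)\|\beta\|^2$. Its mean has absolute value at most $2|S|\|\beta\|_\infty\le Cd^{-13/32}\|\beta\|$. By the Berry–Esseen theorem, its distribution function is uniformly within $C\|\beta\|_\infty/\|\beta\|$ of that of the Gaussian with the same mean and variance. Thus $|\mathrm{AUC}-\frac12|\le Cd^{-13/32}\le d^{-2/5}$.

(ii) Let $\zeta_1=C\delta_1$ be the bound in (14). By Lemma 4,

$$
\langle\beta,a^+-a^-\rangle/\bar\beta=Y+Y'+Z,\qquad Y=\sum_{j\in S}(a^+_j-a^-_j),
$$

where $|Y'|\le2|S|\zeta_1$ and $\mathbb EZ^2\le Cd^{-1/2}$. In particular, $|Z|<1/2$ with probability $1-o(1)$. The likelihood ratio of the two classes is an increasing function of $\sum_{j\in S}a_j$. By the Neyman–Pearson lemma, this sum attains $\mathrm{AUC}^*$.

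Suppose first that $2|S|\zeta_1\le1$. Since $Y$ is an even integer, $Y+Y'+Z$ has the sign of $Y$ whenever $Y\ne0$ and $|Z|<1/2$. Given $Y=0$, the two inputs have equal likelihood ratios and are therefore exchangeable, so every scoring function earns one half. Hence $\mathrm{AUC}\ge\mathrm{AUC}^*-o(1)$.

Suppose instead that $2|S|\zeta_1>1$. By Hoeffding's inequality, $Y\ge\mu|S|$ except with probability at most

$$
\exp(-\mu^2|S|/4)\le\exp\big(-\mu^2/(8\zeta_1)\big).
$$

When $|Z|<1/2$, we have $|Y'+Z|\le3|S|\zeta_1$. Choose $\delta_1$ so that $\zeta_1<\mu/3$ and $\exp(-\mu^2/(8\zeta_1))\le\zeta/2$. Then $\mathrm{AUC}\ge1-\zeta/2-o(1)$.

In both cases, $\mathrm{AUC}\ge\mathrm{AUC}^*-\zeta$ for large $d$. ∎
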